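\documentclass{ifacconf}
\usepackage{amsmath,amssymb,natbib,enumerate}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\blk}{\operatorname{blkdiag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{The Price of Plug-and-Play Metric Selection in Fast Dual Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast dual decomposition needs a block diagonal matrix, a metric, that upper bounds the curvature of the dual function. The best metric solves a network-wide convex program, whereas plug-and-play operation requires each block to be computed from data within some distance $R$. We determine the worst-case cost of this requirement when messages and local computations are unrestricted. Consider networks of size at most $M$, with $M$ large and $1\le R\le\sqrt M$. The ratio between the best rule of radius $R$ and the centralized optimum is $\cosh(\Theta(\ln M/R))$, both for the step-size and for the constant in the $O(1/k^2)$ bound. Within this range and for small $\epsilon$, a ratio $1+\epsilon$ therefore needs radius $\Theta(\epsilon^{-1/2}\ln M)$. For the condition number of a nonsingular curvature matrix, with optimal value at most $\kappa\ge6$, it needs radius $\Theta(\sqrt{\kappa/\epsilon}\,\ln M)$. We also find two exact limits. If each subsystem enters at most a fixed number $\omega$ of constraint blocks and $R=o(\ln M)$, the first two ratios tend to $\omega$. If $M=Rb^{2R}$ for an integer $b\ge2$, the step-size ratio tends to $(b+1)^2/(4b)$. The upper bounds come from a localization formula for sparse matrices that has no remainder term.
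\end{abstract}

\end{frontmatter}

\section{Introduction}

Dual decomposition solves a problem with separable cost and sparse coupling by exchanging prices between neighbors. Suppose that the cost is strongly convex with matrix $H$ and that the coupling matrix is $C$. \cite{Gis13} showed that the fast dual gradient method can then be run with any metric $\bL\succeq CH^{-1}C^T$, and that the iterations are distributed if $\bL$ is block diagonal. The choice of $\bL$ has a large effect on the number of iterations.

The same paper singles out a second difficulty. Even the optimal scalar step-size is the norm of a network-wide matrix. In distributed model predictive control (DMPC), one would like to add or remove a subsystem without a network-wide redesign. Extending \cite{Beck14}, Giselsson therefore lets each subsystem solve a small semidefinite program and adds up the results. This gives a valid metric and plug-and-play reconfiguration. It leaves open how much any plug-and-play rule must lose against a centralized design, and how far a subsystem must look to recover the loss.

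Earlier work treats the two extremes. Rules that use immediate neighbors appear in \cite{Pock11}, \cite{Necoara14} and \cite{Richtarik16}. The simplest such rule loses at most the number $\omega$ of constraint blocks that a subsystem can enter, by an argument that goes back to \cite{Sluis69}. Optimal and near-optimal metrics are computed with access to the whole problem in \cite{GisBoyd15}, \cite{Jamb20}, \cite{Qu22} and \cite{Kunstner23}.

This paper determines the trade-off between these extremes. We compare the best rule of radius $R$ with the centralized optimum on networks of size at most $M$. For the step-size and for the constant in the convergence bound, the worst-case ratio is
\[
\cosh\big(\Theta(\ln M/R)\big)
\]
when $M\ge10^6$ and $1\le R\le\sqrt M$. There is thus a threshold at radius $\ln M$. Far below it, and for fixed $\omega$, no rule improves asymptotically on the factor $\omega$. Above it, the excess decays quadratically in the radius. For the condition number, we obtain matching bounds once the radius exceeds a multiple of $\sqrt\kappa\ln M$. For the step-size, we find the exact limit $\cosh^2(\ln M/(4R))$ for an infinite family of growth rates. Theorem~\ref{thm:main} collects these results.

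The algorithm behind the upper bounds solves a local design problem around every constraint block and combines the solutions with explicit weights. The weights depend only on graph distances. The result is a valid metric on every network, and its guarantee involves neither the block dimensions nor the numerical data. On networks of subexponential growth, the radius needed for a given ratio is independent of $M$.

Several ingredients have predecessors. Averaging local solutions is the method of \cite{KMW06} for covering and packing linear programs. That method cuts the network into clusters and loses a factor $M^{O(1/R)}$, which is $1+O(\ln M/R)$ at large radius. Smooth cut-offs are used in the IMS localization formula \citep{Cycon87}, and estimates of an operator norm from local pieces are studied by \cite{Chen08}. The rate $(\ln M/R)^2$ is known for the estimation of a largest eigenvalue by $R$ Lanczos steps \citep{Kucz92}, which is a global computation. Our lower bounds use graphs of large girth, as in \cite{Linial92}, and the signings of \cite{MSS15}. \cite{Fan17} study local algorithms for a related semidefinite program on random graphs. The main new tool is Theorem~\ref{thm:loc}, an exact localization formula with a small negative part.

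The results concern the distance over which information must travel when a fixed metric is selected. We do not bound message sizes, and we do not treat metrics that adapt during the iterations.

\section{Preliminaries and Notation}

\subsection{Notation}

For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. We write $\|x\|_X^2=x^TXx$, and $\|\cdot\|$ is the Euclidean or spectral norm. If $X$ is a block matrix, $X_S$ is its principal submatrix with block indices in $S$. The vector of ones is $\mathbf 1$.

The girth of a graph is the length of its shortest cycle. A \emph{signing} gives each edge $\{j,l\}$ a sign $\sigma_{jl}\in\{-1,1\}$, and $A_\sigma$ is the signed adjacency matrix. A \emph{random switching} of $\sigma$ is the signing $s_j\sigma_{jl}s_l$, where the vertex signs $s_j$ are independent and uniform.

\subsection{Preliminaries}

The lower bounds use two known results from graph theory.

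\begin{prop}\label{prp:ES}
\citep{ES63} For all $d\ge3$ and $g\ge3$, there is a $d$-regular graph with girth at least $g$ and at most $d^g$ vertices.
\end{prop}

\begin{prop}\label{prp:MSS}
\citep{MSS15}
\begin{enumerate}[(a)]
\item Every $3$-regular graph has a signing such that $A_\sigma\preceq2\sqrt2\,I$.
\item Every bipartite graph with degree $d\ge2$ on one side and degree $\omega\ge2$ on the other has a signing such that $A_\sigma\preceq(\sqrt{d-1}+\sqrt{\omega-1})I$.
\item For $d\ge3$ and $k\ge0$, there is a $d$-regular bipartite graph with $n=2^kd$ vertices on each side whose biadjacency matrix $C$ satisfies
\[
CC^T\preceq4(d-1)I+\tfrac{d^2}{n}\mathbf 1\mathbf 1^T.
\]
\end{enumerate}
\end{prop}

On a graph of large girth, a random switching hides the original signing from every local observer.

\begin{lem}\label{lem:switch}
Suppose that a graph has girth larger than $2R+2$, and fix a vertex. In a random switching of any signing, the edges with an end within distance $R$ of this vertex have independent and uniform signs.
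\end{lem}
\begin{pf}
These edges form a tree, since an edge outside a breadth-first search tree would close a cycle of length at most $2R+2$. Reveal the vertex signs from the root outwards. The sign of each new edge contains a new independent uniform factor.
\end{pf}

\section{Problem formulation}

We study the problem
\begin{equation}\label{eq:prob}
\text{minimize }\sum_i\big(f_i(x_i)+h_i(x_i)\big)+\sum_jg_j\Big(\sum_iC_{ji}x_i\Big).
\end{equation}
The index $i$ runs over subsystems and $j$ over constraint blocks, called blocks for short. Each $f_i$ is differentiable, and $f_i-\frac12\|\cdot\|_{H_i}^2$ is convex for some $H_i\succ0$. The functions $h_i$ and $g_j$ are proper, closed and convex. An equality constraint is obtained when $g_j$ is the indicator function of a point.

Let $H=\blk(H_i)$ and
\[
Q=CH^{-1}C^T.
\]
\cite{Gis13} proved that the smooth part of the dual objective $\Phi$ has a quadratic lower bound with any curvature $\bL\succeq Q$. He also proved that this condition cannot be relaxed in general. If $\bL$ is positive definite and a dual solution $\nu^\star$ exists, the fast dual gradient method satisfies
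\begin{equation}\label{eq:rate}
\Phi(\nu^\star)-\Phi(\nu^k)\le\frac{2\|\nu^\star-\nu^0\|_\bL^2}{(k+1)^2}.
\end{equation}
We call $\bL=\blk(\bL_j)$ a \emph{valid metric} if $\bL\succeq Q$. A singular valid metric can be made definite by adding an arbitrarily small multiple of $I$.

The \emph{size} of a network is the larger of its number of subsystems and its number of blocks. Let $\cM_i=\{j:C_{ji}\ne0\}$. Two blocks are neighbors if they lie in a common $\cM_i$, so one iteration of dual decomposition moves information between neighbors. The resulting graph distance is $\dist$, and $\cB_r(j)$ is the set of blocks within distance $r$ of $j$. A symmetric block matrix $X$ is \emph{sparse} if $X_{jl}=0$ whenever $\dist(j,l)>1$. The matrix $Q$ is sparse.

We use three design criteria:
\begin{align*}
J_{\rm step}(\bL)&=\max_j\|\bL_j\|,\\
J_{\rm sum}(\bL)&=\textstyle\sum_jJ_j(\bL_j),\\
J_{\rm cond}(\bL)&=\min\{\kappa:\bL\preceq\kappa P\}.
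\end{align*}
In each case, $J^\star$ is the minimum over all valid metrics.

The first criterion is the reciprocal of the smallest step-size, and $J_{\rm step}^\star=\|Q\|$.

In the second criterion, each $J_j$ is a norm on symmetric matrices that is monotone on the positive semidefinite cone. This includes the trace, which is the criterion in \cite{Gis13}. It also includes the expectation of $\|\nu^\star-\nu^0\|_\bL^2$ in \eqref{eq:rate}, if the second moment of each block is definite, and its maximum over a product of compact sets with nonempty interior.

In the third criterion, $P$ is a given sparse matrix with $0\prec P\preceq Q$. If the dual is strongly concave with matrix $P$, then $J_{\rm cond}(\bL)$ bounds its condition number in the metric $\bL$. The case $P=Q$ is optimal block diagonal preconditioning.

\begin{defn}
The \emph{$R$-view} of block $j$ is the labeled network, with all its matrices and norms, that remains after deleting the blocks outside $\cB_R(j)$ and the subsystems that are left without a block. A \emph{rule of radius $R$} computes each $\bL_j$ as an arbitrary function of $j$ and its $R$-view.
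\end{defn}

Under such a rule, adding or removing a subsystem affects only blocks within distance $R$ of the change. This is plug-and-play with radius $R$. The initialization in \cite{Gis13} has radius one.

\begin{defn}
The \emph{price} of radius $R$ on a class of networks is the infimum of all $\theta$ for which some rule of radius $R$ returns a valid metric with $J(\bL)\le\theta J^\star$ on every network in the class.
\end{defn}

The rule may depend on the class. We write $\rho_{\rm step}(R,M)$ and $\rho_{\rm sum}(R,M)$ for the prices on networks of size at most $M$. A third argument $\omega$ restricts the class to $|\cM_i|\le\omega$ for all $i$. We write $\rho_{\rm cond}(R,M,\kappa)$ for the price on networks of size at most $M$ with $J_{\rm cond}^\star\le\kappa$.

The following standard bound is the baseline.

\begin{prop}\label{prp:jacobi}
If $|\cM_i|\le\omega$ for all $i$, then $\bL_j=\omega Q_{jj}$ defines a valid metric, and $J(\bL)\le\omega J^\star$ for all three criteria.
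\end{prop}
\begin{pf}
By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{j\in\cM_i}C_{ji}^T\nu_j\Big\|_{H_i^{-1}}^2\le\omega\sum_{j\in\cM_i}\|C_{ji}^T\nu_j\|_{H_i^{-1}}^2.
\]
Summing over $i$ gives $Q\preceq\bL$. Every valid $\bL^\star$ has $\bL_j^\star\succeq Q_{jj}$, so $\bL\preceq\omega\bL^\star$.
\end{pf}

The next two sections show how a larger radius improves on this bound. Section~\ref{sec:lower} shows that the improvement is the best possible, up to a constant factor in the radius.

\section{Localization of the dual curvature}

Metrics that are valid on overlapping regions need not have a valid average. We now derive weights for which the combination is always valid.

Partition the blocks into nonempty \emph{cores} $S_c$, and give each core a mass $m_c>0$. In the algorithm, the cores will be single blocks of unit mass. Fix $r\ge1$ and a \emph{profile}
\[
a_0\ge a_1\ge\dots\ge a_r>0,\qquad a_k=0\text{ for }k>r.
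\]
Let $T_c$ be the set of blocks within distance $r$ of $S_c$. For $j\in T_c$ and $k=\dist(j,S_c)$, define
\[
u_{cj}=a_k+a_{k+1},\qquad v_{cj}=(-1)^k(a_k-a_{k+1}),
\]
and let $u_{cj}=v_{cj}=0$ for $j\notin T_c$. Finally, let
\begin{gather}
Z_j=\sum_cm_c(u_{cj}^2-v_{cj}^2),\nonumber\\
w_{cj}=\frac{m_cu_{cj}^2}{Z_j},\qquad\delta_j=\sum_c\frac{m_cv_{cj}^2}{Z_j}.\label{eq:weights}
\end{gather}
Since $u_{cj}^2-v_{cj}^2=4a_ka_{k+1}\ge0$ and $j$ belongs to a core, we have $Z_j>0$. Note that
\begin{equation}\label{eq:wsum}
\sum_cw_{cj}=1+\delta_j.
\end{equation}
We write $\delta=\max_j\delta_j$.

\begin{thm}\label{thm:loc}
Define the block diagonal matrices
\begin{align*}
U_c(t)&=\blk\big(u_{cj}e^{-tZ_j/2}I\big),\\
V_c(t)&=\blk\big(v_{cj}e^{-tZ_j/2}I\big).
\end{align*}
Every sparse matrix $X$ satisfies $X=\mathcal U(X)-\mathcal V(X)$, where
\begin{align*}
\mathcal U(X)&=\sum_cm_c\int_0^\infty U_c(t)XU_c(t)\,dt,\\
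\mathcal V(X)&=\sum_cm_c\int_0^\infty V_c(t)XV_c(t)\,dt.
\end{align*}
\end{thm}
\begin{pf}
Both sides vanish in block $(j,l)$ if $\dist(j,l)>1$. Suppose that $\dist(j,l)\le1$. We claim that
\begin{equation}\label{eq:null}
(u_{cj}-u_{cl})^2=(v_{cj}-v_{cl})^2
\end{equation}
for every $c$. If $j$ and $l$ have the same distance to $S_c$, both sides are zero. Otherwise the distances are $k$ and $k+1$ for some $k$, and both sides equal $(a_k-a_{k+2})^2$.

Expand \eqref{eq:null}, multiply by $m_c$ and sum over $c$. This gives
\[
\sum_cm_c(u_{cj}u_{cl}-v_{cj}v_{cl})=\frac{Z_j+Z_l}2.
\]
Block $(j,l)$ of $\mathcal U(X)-\mathcal V(X)$ is therefore
\[
X_{jl}\,\frac{Z_j+Z_l}2\int_0^\infty e^{-t(Z_j+Z_l)/2}\,dt=X_{jl}.
\]
\end{pf}

The maps $\mathcal U$ and $\mathcal V$ preserve the semidefinite order. This turns local matrix inequalities into global ones.

\begin{cor}\label{cor:glue}
For each $c$, let $\bL^c\succeq Q_{T_c}$ be block diagonal. Then
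\[
\bL_j=\sum_{c:\,j\in T_c}w_{cj}\bL_j^c
\]
defines a valid metric. If also $\bL^c\preceq\kappa P_{T_c}$ for all $c$, then $P\succeq(\kappa^{-1}-\delta)\bL$.
\end{cor}
\begin{pf}
Extend $\bL^c$ by zeros. By \eqref{eq:weights},
\[
\bL=\sum_cm_c\int_0^\infty U_c(t)\bL^cU_c(t)\,dt.
\]
The matrix $U_c(t)$ vanishes outside $T_c$, so $\mathcal U(Q)\preceq\bL$. Since $\mathcal V(Q)\succeq0$, Theorem~\ref{thm:loc} gives $Q\preceq\bL$.

Under the additional assumption, $\mathcal U(P)\succeq\kappa^{-1}\bL$ in the same way. From $P\preceq Q\preceq\bL$ we get
\[
\mathcal V(P)\preceq\mathcal V(\bL)=\blk(\delta_j\bL_j)\preceq\delta\bL.
\]
Now apply Theorem~\ref{thm:loc} to $P$.
\end{pf}

It remains to choose a profile that makes $\delta$ small.

\begin{lem}\label{lem:profile}
Let $\beta>0$ and
\begin{equation}\label{eq:profile}
a_k=\sinh\big(\beta(r+1-k)\big),\qquad0\le k\le r+1.
\end{equation}
Let $n_j=\sum_{c:\,j\in T_c}m_c/m_{c(j)}$, where $S_{c(j)}$ is the core that contains $j$. Then
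\[
\delta_j\le\sinh^2(\beta/2)\Big(1+\frac{n_j}{\sinh^2(\beta r)}\Big).
\]
In particular, $1+\delta_j\le\cosh\beta$ if $n_j\le\sinh^2(\beta r)$.
\end{lem}
\begin{pf}
For $k\le r$, the addition formula gives
\[
a_k^2+a_{k+1}^2-2a_ka_{k+1}\cosh\beta=\sinh^2\beta.
\]
For $j\in T_c$, this reads
\[
v_{cj}^2=\sinh^2(\beta/2)\,(u_{cj}^2-v_{cj}^2)+\sinh^2\beta.
\]
Hence $\delta_j=\sinh^2(\beta/2)+n_jm_{c(j)}\sinh^2(\beta)/Z_j$. The first claim follows from
\[
Z_j\ge4m_{c(j)}a_0a_1\ge4m_{c(j)}e^\beta\sinh^2(\beta r)
\]
and $\sinh^2\beta\le4e^\beta\sinh^2(\beta/2)$. The second follows from $1+2\sinh^2(\beta/2)=\cosh\beta$.
\end{pf}

\section{Choosing the $\bL$-matrix}

We now let every block be a core of unit mass. Then $T_c=\cB_r(c)$ and $n_j=|\cB_r(j)|$.

\medskip\hrule\smallskip
\begin{alg}\label{alg:init}~\\
\textbf{Distributed metric selection with overlap $r$}
\smallskip\hrule\smallskip
\begin{enumerate}
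\item Each block $j$ finds its distance to every $c\in\cB_r(j)$ and computes $w_{cj}$ from \eqref{eq:weights}.
\item Each block $c$ collects the data and the weights $w_{cj}$ on $T_c$. Among block diagonal matrices $\bL^c\succeq Q_{T_c}$, it chooses
\begin{itemize}
\item $\|Q_{T_c}\|I$ for $J_{\rm step}$,
\item a minimizer of $\sum_{j\in T_c}w_{cj}J_j(\bL_j^c)$ for $J_{\rm sum}$,
\item one with the least $\kappa$ such that $\bL^c\preceq\kappa P_{T_c}$ for $J_{\rm cond}$.
\end{itemize}
\item Each block $c$ sends $\bL_j^c$ to every $j\in T_c$.
\item Each block $j$ sets $\bL_j=\sum_{c\in\cB_r(j)}w_{cj}\bL_j^c$.
\end{enumerate}
\smallskip\hrule
\end{alg}
\medskip

Each of the first three steps moves information a distance $r$, so the algorithm is a rule of radius $3r$. For the trace and for the condition number, step 2 is a semidefinite program.

\begin{thm}\label{thm:upper}
On every network and for every profile, Algorithm~\ref{alg:init} returns a valid metric. For the respective criterion, it satisfies
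\begin{align*}
J_{\rm step}(\bL)&\le(1+\delta)J_{\rm step}^\star,\\
J_{\rm sum}(\bL)&\le(1+\delta)J_{\rm sum}^\star,\\
1/J_{\rm cond}(\bL)&\ge1/J_{\rm cond}^\star-\delta.
\end{align*}
If $|\cB_r(j)|\le n$ for all $j$, the profile \eqref{eq:profile} with $\beta=\ln(6n)/(2r)$ gives
\begin{equation}\label{eq:cosh}
1+\delta\le\cosh\frac{\ln(6n)}{2r}.
\end{equation}
\end{thm}
\begin{pf}
Validity is Corollary~\ref{cor:glue}. The bound on $J_{\rm step}$ follows from \eqref{eq:wsum} and $\|Q_{T_c}\|\le\|Q\|$.

Let $\bL^\star$ be a centralized optimum. Its restriction to $T_c$ is feasible in step 2. The triangle inequality and local optimality give
\begin{align*}
J_{\rm sum}(\bL)&\le\sum_c\sum_{j\in T_c}w_{cj}J_j(\bL_j^c)\\
&\le\sum_c\sum_{j\in T_c}w_{cj}J_j(\bL_j^\star)\le(1+\delta)J_{\rm sum}^\star.
\end{align*}
For the third criterion, local optimality gives $\bL^c\preceq J_{\rm cond}^\star P_{T_c}$, and Corollary~\ref{cor:glue} applies.

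Finally, $\sinh^2(\beta r)\ge(6n-2)/4\ge n$. Hence Lemma~\ref{lem:profile} gives \eqref{eq:cosh}.
\end{pf}

\begin{rem}\label{rem:growth}
The bound \eqref{eq:cosh} involves the size of a neighborhood rather than that of the network. If $|\cB_r(j)|\le e^{o(r)}$ uniformly over a class of networks, then $\delta\to0$ uniformly over the class as $r\to\infty$. If $|\cB_r(j)|\le K|\cB_{r/2}(j)|$, the linear profile $a_k=r+1-k$ gives $\delta\le K/r^2$. Indeed, $v_{cj}^2=1$ on $T_c$ and $Z_j\ge r^2|\cB_{r/2}(j)|$.
\end{rem}

For the step-size, the constant inside the hyperbolic cosine can be improved. Let
\[
\lambda_j(R)=\|Q_{\cB_R(j)}\|.
\]
The next theorem gives a safety factor with which each block can use its own estimate $\lambda_j(R)$ in place of $\|Q\|$. The estimates need not agree. In contrast to Theorem~\ref{thm:upper}, validity here relies on a size bound.

\begin{thm}\label{thm:sharp}
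Let $b>1$ and $\theta>(b+1)^2/(4b)$. There is an $R_0=R_0(b,\theta)$ such that, for $R\ge R_0$, the metric $\bL_j=\theta\lambda_j(R)I$ is valid on every network with at most $b^{2R}$ blocks.
\end{thm}
\begin{pf}
Choose $\theta_0>(b+1)^2/(4b)$ and $q=1+\epsilon>1$ such that $q^4\theta_0\le\theta$. Set
\[
K=(1+1/\epsilon)b^2,\quad N=\lceil\log_qK\rceil,\quad\eta=\epsilon/q^2\le\tfrac14.
\]
Let $\beta>0$ satisfy $\cosh\beta=q$, and fix an integer $r\ge1$ with $\sinh^2(\beta r)\ge2\eta^{-N}$. None of these numbers depends on $R$. Write $\lambda_j=\lambda_j(R)$ and $\mu_j=\lambda_j(R-r)$.

We first show that, for all large $R$,
\begin{align}
\|Q_S\|&\le\theta_0\max_{j\in S}\mu_j\quad\text{for all nonempty }S,\label{eq:fine}\\
Q&\preceq b^2\blk(\mu_jI).\label{eq:crude}
\end{align}
For \eqref{eq:fine}, choose $\beta_0>\ln b$ with $\cosh^2(\beta_0/2)<\theta_0$. This is possible since $\cosh^2(\frac12\ln b)=(b+1)^2/(4b)$. Delete the blocks outside $S$, which can only shrink the neighborhoods. Apply Corollary~\ref{cor:glue} with single-block cores of unit mass, overlap $R-r$, profile parameter $\beta_0$ and $\bL^c=\mu_cI$. Since $b^{2R}/\sinh^2(\beta_0(R-r))\to0$, Lemma~\ref{lem:profile} gives $1+\delta\le\theta_0$ for large $R$. This proves \eqref{eq:fine}.

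For \eqref{eq:crude}, run Algorithm~\ref{alg:init} for $J_{\rm step}$ with overlap $\lfloor(R-r)/2\rfloor$. Each $T_c$ that contains $j$ lies in $\cB_{R-r}(j)$, so block $j$ of the output is at most $(1+\delta)\mu_jI$. With $n=b^{2R}$, the bound \eqref{eq:cosh} tends to $\cosh(2\ln b)<b^2$. This proves \eqref{eq:crude}.

Let $G=\{j:\mu_j>\lambda_j/K\}$, and let $F$ be its complement. Since $Q\succeq0$, we have, after reordering the blocks,
\begin{equation}\label{eq:split}
Q\preceq\blk\big(qQ_G,(1+1/\epsilon)Q_F\big).
\end{equation}
By \eqref{eq:crude}, the second part is at most $\blk(\lambda_jI)_{j\in F}$.

To bound $Q_G$, delete the blocks in $F$, but keep the numbers $\lambda_j$ and $\mu_j$. Take as cores the nonempty sets
\[
S_c=\{j\in G:q^{c-1}<\lambda_j\le q^c\},\qquad c\in\mathbb Z.
\]
Use masses $m_c=\eta^c$, overlap $r$ and profile parameter $\beta$. If $j\in T_c$, then in the original network $\cB_{R-r}(j)\subseteq\cB_R(l)$ for some $l\in S_c$. Hence $\mu_j\le q^c$. This has two consequences.

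First, $Q_{T_c}\preceq\theta_0q^cI$ by \eqref{eq:fine}. Second, $j\in T_c$ implies $q^c\ge\mu_j>q^{c(j)-1}/K$, and so $c\ge c(j)-N$. Thus $n_j\le\eta^{-N}/(1-\eta)\le2\eta^{-N}$, and Lemma~\ref{lem:profile} gives $\sum_cw_{cj}\le q$.

The value $u_{cj}$ is largest at distance zero. For $c>c(j)$ we therefore have $w_{cj}\le\eta^{c-c(j)}w_{c(j)j}\le q\eta^{c-c(j)}$. Using $1-\eta q=1/q$, we get
\[
\sum_cw_{cj}q^c\le q^{c(j)+1}\sum_{k\ge0}(\eta q)^k=q^{c(j)+2}\le q^3\lambda_j.
\]
Corollary~\ref{cor:glue} now gives $Q_G\preceq q^3\theta_0\blk(\lambda_jI)_{j\in G}$. Inserting this in \eqref{eq:split} yields $Q\preceq\theta\blk(\lambda_jI)$.
\end{pf}

\section{Lower bounds and the price of plug-and-play}\label{sec:lower}

In all networks constructed in this section, subsystems and blocks are scalar and $H=I$. Each subsystem then contributes one square to
\[
\nu^TQ\nu=\sum_i\Big(\sum_jC_{ji}\nu_j\Big)^2.
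\]
The criterion $J_{\rm sum}$ is the trace, and $P=Q$ in $J_{\rm cond}$. We begin with radii below $\ln M$.

\begin{prop}\label{prp:small}
Let $\omega\ge2$, let $d\ge3$ be a multiple of $\omega$, and let $M\ge d^{4R+4}$. Then $\rho_{\rm step}(R,M,\omega)$ and $\rho_{\rm sum}(R,M,\omega)$ are at least
\[
\frac{\omega d}{(\sqrt{d-1}+\sqrt{\omega-1})^2}.
\]
\end{prop}
\begin{pf}
Take the graph of Proposition~\ref{prp:ES} with $g=4R+3$ and form its bipartite double cover. It has $n\le d^{4R+3}$ vertices on each side. The vertices on one side are the blocks. Split each vertex on the other side into $d/\omega$ subsystems of degree $\omega$. Neither operation decreases the girth, and the size is at most $M$. A signing of this graph defines a network through $C_{ji}=\sigma_{ji}$.

The $R$-view of $j$ involves only edges with an end within $2R$ steps of $j$ in the bipartite graph. Fix a rule that is valid on the class. By Lemma~\ref{lem:switch}, $\mathbb E\,\bL_j$ is the same under random switchings of all signings.

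A switching of the all-positive signing has $C_{ji}=s_js_i$ on the edges. Testing validity with $\nu_j=s_j$ gives
\[
\tr\bL\ge\omega^2\cdot nd/\omega=nd\omega.
\]
Hence $\mathbb E\tr\bL\ge nd\omega$ also for a random switching of the signing in Proposition~\ref{prp:MSS}(b). Some outcome has $\tr\bL\ge nd\omega$, and therefore $\max_j\bL_j\ge d\omega$. Switching preserves $\|C\|$, which is the largest eigenvalue of $A_\sigma$. The metric $(\sqrt{d-1}+\sqrt{\omega-1})^2I$ is therefore valid for that outcome.
\end{pf}

For larger radii we stretch the graph. Take a $3$-regular graph from Proposition~\ref{prp:ES}, and replace each edge by a path of $\ell$ links. The result $\mathcal G_{g,\ell}$ has girth at least $g\ell$. It has at most $\frac32\ell3^g$ links, and no more vertices than links. Let $D$ be its degree matrix and $\Lambda_\sigma=D-A_\sigma$, so that
\[
y^T\Lambda_\sigma y=\sum_{\text{links }\{j,l\}}(y_j-\sigma_{jl}y_l)^2.
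\]
We have $D\succeq2I$ and $0\preceq\Lambda_\sigma\preceq6I$.

\begin{lem}\label{lem:gap}
The graph $\mathcal G_{g,\ell}$ has a signing with $\Lambda_\sigma\succeq D/(38\ell^2)$. Every switching of this signing has the same property.
\end{lem}
\begin{pf}
Sign the $3$-regular graph as in Proposition~\ref{prp:MSS}(a). For each edge $e=\{p,p'\}$, put its sign $\sigma_e$ on one link of its path, and let the other links be positive. Let $E_e$ be the contribution of this path to $E=y^T\Lambda_\sigma y$. By the Cauchy--Schwarz inequality, $(y_p-\sigma_ey_{p'})^2\le\ell E_e$. Summing over $e$ gives
\[
\ell E\ge(3-2\sqrt2)\sum_py_p^2\ge\frac16\sum_py_p^2,
\]
where $p$ runs over the original vertices.

A vertex $j$ that lies $k$ links from $p$ on the path satisfies $y_j^2\le2y_p^2+2kE_e$ and $y_j^2\le2y_{p'}^2+2(\ell-k)E_e$. The average of these bounds is $y_j^2\le y_p^2+y_{p'}^2+\ell E_e$. Summing over both ends of all links gives
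\[
y^TDy\le6\ell\sum_py_p^2+2\ell^2E\le38\ell^2E.
\]
A switching conjugates $\Lambda_\sigma$ by a diagonal sign matrix, which commutes with $D$.
\end{pf}

\begin{prop}\label{prp:large}
Let $g\ge3$, $g\ell>2R+2$ and $M\ge11\ell3^g$.
\begin{enumerate}[(a)]
\item Both $\rho_{\rm step}(R,M,2)$ and $\rho_{\rm sum}(R,M,2)$ are at least $1+1/(76\ell^2)$.
\item For $\kappa\ge6$,
\[
\rho_{\rm cond}(R,M,\kappa)\ge1+\min\Big\{\frac16,\frac\kappa{1232\,\ell^2}\Big\}.
\]
\end{enumerate}
\end{prop}
\begin{pf}
(a) Let the vertices of $\mathcal G_{g,\ell}$ be the blocks, and let each link be a subsystem that contributes $(\nu_j+\sigma_{jl}\nu_l)^2$. Then $Q=2D-\Lambda_\sigma$. If $\sigma_{jl}=s_js_l$, testing validity with $\nu=s$ gives $\tr\bL\ge2\tr D$.

By Lemma~\ref{lem:switch}, the same inequality holds in expectation for a random switching of the signing in Lemma~\ref{lem:gap}. It therefore holds for some outcome. For that outcome, $2(1-1/(76\ell^2))D$ is valid. This proves the bound on $\rho_{\rm sum}$.

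For the step-size, replace $C$ by $D^{-1/2}C$ and test with $\nu=D^{1/2}s$. The same argument gives an outcome with $\tr(D\bL)\ge2\tr D$ and $\|Q\|\le2(1-1/(76\ell^2))$. The first inequality forces $\max_j\bL_j\ge2$.

(b) We build two layers that compete for step-size, of which only one has a slow mode. Let $n$ be the number of vertices of $\mathcal G_{g,\ell}$. Place four blocks at each vertex, with dual variables $\nu_1,\nu_1',\nu_2,\nu_2'\in\mathbb R^n$. For the layers $k=1,2$, put
\[
y_k=(\nu_k+\nu_k')/\sqrt2,\qquad z_k=(\nu_k-\nu_k')/\sqrt2.
\]
Let $\gamma=3/\kappa\le\frac12$. Given two signings $\sigma_1$ and $\sigma_2$, define
\begin{multline*}
\nu^TQ\nu=\|z_1+z_2\|^2+\|z_1\|^2+\|z_2\|^2\\
+\sum_{k=1}^2y_k^T\big(\gamma I+\tfrac16\Lambda_{\sigma_k}\big)y_k.
\end{multline*}
This is a sum of five squares per vertex and two per link. With one subsystem per square, the size is at most $11\ell3^g$. Since $\gamma I\preceq Q\preceq3I$, all these networks have $J_{\rm cond}^\star\le\kappa$.

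Fix a rule that is valid on the class. Let $\bar L_{kj}$ be the mean of its two outputs in layer $k$ at vertex $j$. Test validity with $y_1=y_2=0$ and with $z_1=z_2$ equal to the $j$th unit vector. This gives $\bar L_{1j}+\bar L_{2j}\ge6$.

Let $\sigma_1$ and $\sigma_2$ be independent random switchings of two fixed signings. By Lemma~\ref{lem:switch}, $\mathbb E\bar L_{kj}$ does not depend on the fixed signings. One of the layers, say the first, has $\sum_j\mathbb E\bar L_{1j}\ge3n$. Use the all-positive signing in this layer and the signing of Lemma~\ref{lem:gap} in the other. Choose an outcome with $\sum_j\bar L_{1j}\ge3n$.

There is a sign vector $s$ with $\Lambda_{\sigma_1}s=0$. For $y_1=s$ and $y_2=z_1=z_2=0$, we get $\nu^T\bL\nu\ge3n$ and $\nu^TQ\nu=\gamma n$. Hence $J_{\rm cond}(\bL)\ge3/\gamma$.

A centralized design can favor the first layer. Let
\[
\eta=\frac1{114\ell^2},\qquad t=\min\Big\{\frac12,\frac{5\eta}{6\gamma}\Big\},
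\]
and note that $\frac16\Lambda_{\sigma_2}\succeq\eta I$. Let $\bL'$ equal $3-t$ in the first layer and $3+2t$ in the second. Since $(1-t)(1+2t)\ge1$, we have
\[
\|z_1+z_2\|^2\le(2-t)\|z_1\|^2+(2+2t)\|z_2\|^2.
\]
Together with $\gamma+1\le3-t$, this shows that $\bL'$ is valid. Comparing the $y_1$, $y_2$ and $z$ parts separately gives
\[
J_{\rm cond}(\bL')\le\max\Big\{\frac{3-t}\gamma,\frac{3+2t}{\gamma+\eta},4\Big\}=\frac{3-t}\gamma.
\]
The equality uses $3t\gamma\le(3-t)\eta$ and $\gamma\le\frac12$. The ratio is thus at least $3/(3-t)\ge1+t/3$, which gives the claim.
\end{pf}

The last lower bound matches Theorem~\ref{thm:sharp}.

\begin{prop}\label{prp:raman}
For integers $b\ge2$ and $M\ge b+1$,
\[
\rho_{\rm step}(R,M)\ge\Big(\frac{4b}{(b+1)^2}+\frac{4b^{2R}}M\Big)^{-1}.
\]
\end{prop}
\begin{pf}
Take $C$ from Proposition~\ref{prp:MSS}(c), with $d=b+1$ and $M/2<n\le M$. Since $\|Q\|=d^2$, a valid rule returns $\bL_j\ge d^2$ at some block $j$. The $R$-view of $j$ is itself a network in the class, and $j$ has the same view in it. The rule therefore returns the same $\bL_j$ there. Counting paths gives
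\[
|\cB_R(j)|\le1+(b+1)b\sum_{k=0}^{R-1}b^{2k}\le2b^{2R}.
\]
The optimum for the smaller network is thus
\[
\|Q_{\cB_R(j)}\|\le4b+d^2|\cB_R(j)|/n\le4b+4d^2b^{2R}/M.
\]
\end{pf}

Combining the upper and lower bounds gives the main result.

\begin{thm}\label{thm:main}
Let $\rho$ be either $\rho_{\rm step}$ or $\rho_{\rm sum}$. In (a) and (b), assume that $M\ge10^6$ and $1\le R\le\sqrt M$, and put $\xi=(\ln M)/R$.
\begin{enumerate}[(a)]
\item $\cosh(\xi/500)\le\rho(R,M)\le\cosh(3\xi)$.
\item If $6\le\kappa\le1/(18\xi^2)$, then
\[
3\cdot10^{-7}\kappa\xi^2\le\rho_{\rm cond}(R,M,\kappa)-1\le18\kappa\xi^2.
\]
\item If $\omega\ge2$ is fixed, $M\to\infty$ and $R=o(\ln M)$, then $\rho(R,M,\omega)\to\omega$.
\item For every integer $b\ge2$,
\[
\lim_{R\to\infty}\rho_{\rm step}(R,Rb^{2R})=\frac{(b+1)^2}{4b}.
\]
\end{enumerate}
\end{thm}
\begin{pf}
We start with the upper bounds in (a) and (b). If $R\le2$, Proposition~\ref{prp:jacobi} gives $\rho\le M\le\cosh(3\xi)$. If $R\ge3$, use Theorem~\ref{thm:upper} with $n=M$ and $r=\lfloor R/3\rfloor\ge R/5$. Then $\ln(6M)/(2r)\le3\xi$, so $1+\delta\le\cosh(3\xi)$. In (b) we have $\xi<1/3$. Hence $R\ge3$, $\delta\le9\xi^2$ and $\kappa\delta\le\frac12$. The ratio is at most $1/(1-\kappa\delta)\le1+18\kappa\xi^2$.

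For the lower bounds, suppose first that $\xi\ge23$. Use Proposition~\ref{prp:small} with $\omega=d=\lfloor M^{1/(4R+4)}\rfloor$. Then $d+1\ge e^{\xi/8}>17$ and
\[
\rho\ge\frac{d^2}{4(d-1)}\ge\frac{d+1}4\ge e^{\xi/16}\ge\cosh(\xi/500).
\]
Suppose next that $\xi<23$. Let $g=\lfloor(\ln M)/4\rfloor\ge3$ and $\ell=\lceil5R/g\rceil\le2\sqrt M$. Then $g\ell>2R+2$ and $11\ell3^g\le22M^{0.775}\le M$. Since $g\ge\frac3{16}\ln M$, we also have $\ell\le80/(3\xi)+1\le50/\xi$. Proposition~\ref{prp:large}(a) gives
\[
\rho\ge1+\xi^2/190000\ge\cosh(\xi/500),
\]
and Proposition~\ref{prp:large}(b) gives the lower bound in (b).

In (c), the upper bound is Proposition~\ref{prp:jacobi}. For the lower bound, use Proposition~\ref{prp:small} with the largest multiple $d$ of $\omega$ that is at most $M^{1/(4R+4)}$. This $d$ tends to infinity.

In (d), the lower bound is Proposition~\ref{prp:raman}. For every $b'>b$, we have $Rb^{2R}\le(b')^{2R}$ when $R$ is large. Apply Theorem~\ref{thm:sharp} with $b'$, use $\lambda_j(R)\le\|Q\|$, and let $b'$ decrease to $b$.
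\end{pf}

\section{Distributed model predictive control}

Consider subsystems with linear, sparsely coupled dynamics, positive definite quadratic costs on states and on inputs, and local convex constraints. Let $x_i$ collect the predicted states and inputs of subsystem $i$, and let block $j$ contain the dynamics and coupled constraints of subsystem $j$. This gives a problem of the form \eqref{eq:prob}, see \cite{Gis13}. The matrix $Q$ does not depend on the measured state. Algorithm~\ref{alg:init} is therefore run offline, and the online iterations keep their form and their communication pattern.

The number $\delta$ depends only on the graph and the profile. In particular, it is independent of the control horizon and of the cost weights. With $J_{\rm sum}$, the iteration bound obtained from \eqref{eq:rate} is, up to rounding, within a factor $\sqrt{1+\delta}$ of the best such bound for a centrally designed block diagonal metric.

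If there are only local input constraints, let $C_x$ and $H_x$ be the parts of $C$ and $H$ that belong to the states. The matrix $C_x$ is invertible, since the dynamics determine the states. The dual is then strongly concave with the sparse matrix $P=C_xH_x^{-1}C_x^T\preceq Q$, and the result for $J_{\rm cond}$ applies.

\begin{rem}
The networks in Propositions~\ref{prp:small} and~\ref{prp:large}(a) arise in DMPC with horizon one. Take the dynamics $x(1)=x(0)+Cu$ and the cost $\frac12\|u\|^2+\frac1{2\gamma}\|x(1)\|^2$. The curvature matrix is $CC^T+\gamma I$, and the proofs give the same ratios as $\gamma\to0$. The loss also affects the iterates themselves. While all inputs are saturated, the dual Hessian is $-\gamma I$, and block $j$ runs a scalar fast gradient method with normalized step $\gamma/\bL_j$.
\end{rem}

\begin{rem}
Memory does not remove the factor $\omega$ when the network size is unbounded. Suppose that connecting subsystem $i$ lets all blocks within a fixed distance $r$ of $\cM_i$ pool their stored information and update their metrics. In the graph of Proposition~\ref{prp:small}, color the subsystems so that those of one color invoke disjoint sets of blocks. The number $K$ of colors can be bounded in terms of $d$, $\omega$ and $r$. Connect the subsystems one color at a time. Each color moves information a distance at most $2r+1$. The final $\bL_j$ thus depends only on the signs in the view of radius $K(2r+1)$, and the proof of Proposition~\ref{prp:small} applies with this radius.
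\end{rem}

\section{Example}

The guarantee can be evaluated in closed form when the blocks form a ring of length at least $2r+1$. For the linear profile $a_k=r+1-k$,
\begin{align*}
Z_j&=4\sum_{|k|\le r}(r+1-|k|)(r-|k|)\\
&=\tfrac43\,r(r+1)(2r+1).
\end{align*}
Since $\sum_cv_{cj}^2=2r+1$, we get
\[
\delta=\frac3{4r(r+1)}.
\]
With $r=2$, $3$ and $5$, the local problems contain $5$, $7$ and $11$ blocks. The trace of the resulting metric exceeds the centralized optimum by at most $12.5\%$, $6.25\%$ and $2.5\%$. This holds for all block dimensions and all data.

The quadratic decay cannot be improved on rings. Take a ring of $2R+3$ scalar blocks, and repeat the proof of Proposition~\ref{prp:large}(a) with a signing that has one negative link. This signing has $\|Q\|=4\cos^2(\pi/(4R+6))$. Every rule of radius $R$ that is valid on rings therefore loses at least the factor
\[
\cos^{-2}\frac\pi{4R+6}\ge1+\frac{\pi^2}{(4R+6)^2}
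\]
on some ring.

\section{Conclusions}

We have determined, up to constant factors and within the ranges of Theorem~\ref{thm:main}, how far a plug-and-play rule must look to approach a centrally designed metric. For the step-size and the convergence constant, a sublogarithmic radius gives no asymptotic worst-case improvement over scaling the diagonal blocks when $\omega$ is fixed. Beyond radius $\ln M$, a weighted sum of local designs approaches the optimum at the best possible quadratic rate. The condition number needs a radius that is larger by the factor $\sqrt\kappa$.

The constants in Theorem~\ref{thm:main}(a) and (b) are not sharp. At logarithmic radius, we have found the exact price only for the step-size and for integer $b$. We have not treated the ratio between the extreme nonzero eigenvalues of a singular curvature matrix.

\end{document}
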